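# The maximum principle with uniformly integrable slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonsmooth maximum principle is usually proved when the slope of the dynamics is dominated, on a tube around the solution, by one summable function of time. We show that for a differential inclusion depending continuously on the state, with small oscillation near the solution, it suffices that the difference quotients be uniformly integrable along neighboring trajectories. The conclusions keep their usual form, with an absolutely continuous adjoint and an arbitrary closed endpoint set. We deduce a maximum principle for mixed constraints in which the constraint qualification may fail on hypersurfaces that the optimal state crosses or touches. The control sets must vary continuously, and an integral condition must link the rate of degeneration to the order of contact. Examples show that neither proviso can be dropped, and that boundedness in $L^1$ cannot replace uniform integrability.

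## 1 Two hypotheses and an example

### 1.1 The standard hypothesis

Consider the minimization of $\ell(x(0),x(T))$ subject to
$$\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad (x(0),x(T))\in S.$$
Clarke [7][8, Theorem 2.1] obtains the Euler, Weierstrass and transversality conditions at a solution $x_*$ when, on a tube around $x_*$, the proximal normals $(\alpha,\beta)$ to the graph of $F(t,\cdot)$ at $(x,v)$ satisfy
$$|\alpha|\le (c|v|+d(t))\,|\beta|,\qquad d\in L^1. \tag{1}$$
From this he derives a maximum principle [8, Theorem 3.1] for the mixed constraints
$$g(t,x,u,v)\le 0,\qquad h(t,x,u,v)=0,\qquad v\in V(t),$$
under a Mangasarian–Fromovitz condition in $u$ imposed at every time.

Both results have since been refined. For inclusions we refer to Bettiol, Boccia and Vinter [3] and to Ioffe [12], who allow more general sets of comparison velocities. For mixed constraints, Clarke and de Pinho [9] admit nonsmooth data and unbounded controls, and Li and Ye [13] admit dependent gradients under a calmness condition. In all these results the dynamics remain pseudo-Lipschitz on a tube, with a summable constant.

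### 1.2 A constraint that loses rank

Two tanks with levels $x_1,x_2$ are joined by a pipe carrying a turbulent flow $u$, and the first is fed at rate $v$:
$$\dot x_1=v-u,\qquad \dot x_2=u,\qquad u|u|=x_1-x_2,\qquad v\in[1,2]. \tag{2}$$
The data are continuously differentiable. When the flow reverses, however, the derivative of the constraint in $u$ vanishes while its derivative in $x$ does not. In every tube around such an arc, the Lipschitz constant of the dynamics is infinite on a whole interval of times, and none of the theorems above applies.

Nonregular mixed constraints have their own theory, due to Dubovitskii and Milyutin; see Dmitruk and Osmolovskii [10] and Becerril and Cortez [2]. It treats degenerate inequalities and leads to singular multipliers. The asymptotic approach of Moreira and de Oliveira [14] concerns the weak maximum principle. Closest in spirit to our purpose is the work of Sussmann [19], which covers certain Hölder dynamics by differentiating flows. It rests on topological separation, and theorems of that kind can become false if transversality is expressed by the limiting normal cone [6][18].

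### 1.3 A weaker hypothesis

We replace domination on a tube by uniform integrability along trajectories. The results are as follows.

- Theorem 2.1 gives the usual necessary conditions under this hypothesis and a continuity condition on $F$.
- Theorem 2.2 allows an unbounded term $\kappa(|\varphi(t,x)|)$ to be added to the coefficient in (1). It requires that $F$ be lower semicontinuous where $\varphi=0$, that $\dot x_*$ and $d$ be bounded near the times of contact, that neighboring trajectories have contact of order at most $m$, and that $\int_0^1\kappa(s^m)\,ds<\infty$.
- Corollary 2.3 shows that for bounded continuous semialgebraic $F$, no slope hypothesis is needed along arcs in general position.
- Theorem 3.1 is the corresponding extension of the theorem on mixed constraints. It applies to every solution of a problem governed by (2).

## 2 A maximum principle for inclusions

### Notation and tools

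The proximal and limiting normal cones $N^P,N^L$ and the limiting subdifferential $\partial_L$ are those of [8]; we use their standard calculus [16]. An *arc* is an absolutely continuous function. We put $\|x\|_\tau=|x(0)|+\int_0^\tau|\dot x|\,dt$ and $\|x\|=\|x\|_T$. The measure of a set $E$ is $|E|$, and $\bar B$ denotes a closed ball.

A family $\mathcal K$ of nonnegative functions on $[0,T]$ is *uniformly integrable* if for each $\eta>0$ there is $C$ such that $\int_Ek\le\eta+C|E|$ for all $k\in\mathcal K$ and all measurable $E$.

Besides Ekeland's principle, we need three known results.

**(A)** [4][11] Let $\Gamma(t,x)$ be $\mathcal L\times\mathcal B$ measurable and lower semicontinuous in $x$, with nonempty closed values bounded by a summable function of $t$. Then $\dot y\in\Gamma(t,y)$ has a solution on $[0,T]$ for each initial value.

**(B)** [20, Theorem 6.2.1] Let $U(\cdot)$ have measurable graph, and let $\theta$ be locally Lipschitz. Let $\Lambda(t,z,w,v)$ be measurable in $t$, continuous in the other variables, and $C^1$ in $z$, with $D_z\Lambda$ bounded for bounded $z$ and $(w,v)\in U(t)$. Suppose that $(z,w)$ minimizes
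$$\theta(z(0),z(T))+\int_0^T\Lambda(t,z,w,\dot z)\,dt\quad\text{subject to }(w(t),\dot z(t))\in U(t),$$
locally with respect to $\|z\|$. Then there is an arc $p$ with $\dot p=D_z\Lambda$ and $(p(0),-p(T))\in\partial_L\theta$ such that, almost everywhere, $(w(t),\dot z(t))$ maximizes $\langle p(t),v\rangle-\Lambda(t,z(t),w,v)$ over $U(t)$.

**(C)** [1] If $f_i\to f$ weakly in $L^1([0,T];\mathbb R^n)$, then for almost every $t$, $f(t)$ lies in the convex hull of the cluster points of $(f_i(t))$.

### The differential inclusion problem

We assume that $\ell$ is locally Lipschitz, that $S$ is closed, that the graph of $F$ is $\mathcal L\times\mathcal B$ measurable, and that the graph $G(t)$ of $F(t,\cdot)$ is closed. Then $F$ is measurable in $(t,x)$, since
$$\operatorname{dist}(v,F(t,x))=\sup_{j\in\mathbb N}\ \inf\{|v-v'|+j|x-x'|:(x',v')\in G(t)\}.$$

Let $x_*$ be feasible. The comparison velocities are given by a measurable family of closed sets $D(t)$ and a positive summable function $R$ such that, for some constant $\mu$,
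$$\dot x_*(t)\in D(t)\subset\bar B(\dot x_*(t),\mu R(t)).$$
Put $W_a(t)=\{v:\operatorname{dist}(v,D(t))\le aR(t)\}$. Fix $\varepsilon>0$. A trajectory $y$ of $F$ on an interval $[0,\tau]$ is *neighboring* if $\|y-x_*\|_\tau\le\varepsilon$ and $\dot y(t)\in W_1(t)$ a.e.

### The uniform integrability condition

**Hypotheses for Theorem 2.1.** Below, $x$ and $x'$ range over $\bar B(x_*(t),\varepsilon)$.

**(H0)** The arc $x_*$ is optimal among the feasible neighboring trajectories on $[0,T]$.

**(H1)** For almost every $t$ and all $v\in F(t,x)\cap W_1(t)$, the quantity $\operatorname{dist}(v,F(t,x'))$ is at most $R(t)/8$, and it tends to $0$ as $x'\to x$.

**(H2)** There is a uniformly integrable family $\mathcal K$ with the following property. For each neighboring trajectory $y$ on $[0,\tau]$ and each $\delta>0$, some $k\in\mathcal K$ satisfies, for almost every $t\in[0,\tau]$,
$$|x-y(t)|\le\delta,\quad v\in F(t,x)\cap W_1(t)\quad\Longrightarrow\quad \operatorname{dist}(v,F(t,y(t)))\le\delta k(t).$$

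The function $k$ may depend on both $y$ and $\delta$. Under a pseudo-Lipschitz hypothesis, a single $k$ serves for all of them.

### The necessary conditions

**Theorem 2.1**

*Under (H0)–(H2), there exist an arc $p$ and $\lambda_0\in\{0,1\}$, with $\lambda_0+\|p\|_\infty\ne0$, which satisfy the transversality condition*
$$(p(0),-p(T))\in\lambda_0\partial_L\ell(x_*(0),x_*(T))+N^L_S(x_*(0),x_*(T)), \tag{3}$$
*the Euler inclusion*
$$\dot p(t)\in\operatorname{co}\{\omega:(\omega,p(t))\in N^L_{G(t)}(x_*(t),\dot x_*(t))\}\quad\text{a.e.}, \tag{4}$$
*and, almost everywhere, the Weierstrass condition*
$$\langle p(t),v\rangle\le\langle p(t),\dot x_*(t)\rangle \tag{5}$$
*for all $v\in F(t,x_*(t))\cap D(t)$.*

*Suppose that the hypotheses hold for each of a sequence $D_j$, with $R,\mu,\varepsilon,\mathcal K$ depending on $j$. Suppose also that $|\alpha|\le k_*(t)|\beta|$ on $N^L_{G(t)}(x_*(t),\dot x_*(t))$ for a summable $k_*$. Then $p$ can be chosen so that (5) holds for every $v\in F(t,x_*(t))$ lying in $D_j(t)$ for all large $j$.*

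**Proof.**

*Step 1: a penalty adapted to $\mathcal K$.* For $j\ge0$ choose $c_j>0$ such that
$$\int_Ek\le4^{-j}+c_j|E|\qquad(k\in\mathcal K).$$
Put $\Psi(r)=\sum_{j\ge1}a_j\big((r-2^{j-2})^+\big)^2$, with $a_j>0$ so large that $\Psi(2^{j-1})\ge2^{j+1}c_j$. The sum is locally finite. Thus $\Psi$ is convex, nondecreasing and $C^1$, and it vanishes near $0$. For a bounded measurable function $a$ and $s>0$, define
$$P(a,s)=s\Big(1+\int_0^T\Psi(|a(t)|/s)\,dt\Big).$$

Let $X$ be the set of trajectories $x$ on $[0,T]$ with $\|x-x_*\|\le\varepsilon$ and $\dot x(t)\in W_{3/4}(t)$ a.e. It is complete for $\|\cdot\|$. Given $\varepsilon_1\in(0,\varepsilon)$, put
$$U(t)=\{(w,v)\in G(t):|w-x_*(t)|\le\varepsilon_1,\ v\in W_{1/2}(t)\}.$$
A *pair* $(z,w)$ consists of an arc $z$ with $\|z-x_*\|\le\varepsilon_1$ and a measurable function $w$ with $(w(t),\dot z(t))\in U(t)$ a.e.

**Lemma 1.** *There are $\varepsilon_1>0$ and $C_0\ge1$ such that for each pair $(z,w)$, some $y\in X$ satisfies*
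$$|\dot y(t)-\dot z(t)|\le2\operatorname{dist}(\dot z(t),F(t,y(t)))\le R(t)/4\quad\text{a.e.}, \tag{6}$$
$$\|y-z\|\le C_0\|w-z\|_\infty,\qquad \|y-z\|\le C_0P(w-z,s)\quad\forall s>0. \tag{7}$$

To prove this, let $\rho(t,x)=\operatorname{dist}(\dot z(t),F(t,x))$ for $x\in\bar B(x_*(t),\varepsilon)$. By (H1), $\rho\le R/8$. Since $G(t)$ is closed, $\rho(t,\cdot)$ is lower semicontinuous. Define
$$\Gamma(t,x)=\operatorname{cl}\{v\in F(t,x):|v-\dot z(t)|<2\rho(t,x)\}$$
where $\rho>0$, and $\Gamma(t,x)=\{\dot z(t)\}$ where $\rho=0$. The values are nonempty and lie in $F(t,x)\cap W_{3/4}(t)$. A Castaing representation of $F$ shows that $\Gamma$ is measurable.

The map $\Gamma(t,\cdot)$ is lower semicontinuous. Where $\rho(t,x)>0$, this follows from (H1) and the strict inequality in the definition. Where $\rho(t,x)=0$, it follows because (H1) gives $\rho(t,x')\to0$ as $x'\to x$.

Extend $\Gamma$ to all $x$ by projection onto the ball, and use (A) to solve $\dot y\in\Gamma(t,y)$, $y(0)=z(0)$. Let $\tau$ be the largest time with $\|y-x_*\|_\tau\le\varepsilon$. On $[0,\tau]$, $y$ is a neighboring trajectory and (6) holds.

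Write $a=w-z$, $e(t)=\rho(t,y(t))$ and $b(t)=\|y-z\|_t$. Then $|w-y|\le|a|+b$. We split $[0,\tau]$ into the set $A$ where $|a|\ge b$ and its complement $A'$.

Fix $s>0$. Put $E_0=\{|a|\le s\}$ and $E_j=\{2^{j-1}s<|a|\le2^js\}$ for $j\ge1$. On $A\cap E_j$ we apply (H2) with $\delta=2^{j+1}s$. This gives
$$\int_Ae\le\sum_{j\ge0}2^{j+1}s\,(4^{-j}+c_j|E_j|)\le(4+2c_0T)P(a,s)=:Q.$$

Next divide $[0,\tau]$ into intervals $[t_{l-1},t_l]$ on each of which every $k\in\mathcal K$ has integral at most $1/8$. Their number $N_0$ can be taken to depend only on $\mathcal K$ and $T$. By (H2) with $\delta=2b(t_l)$, the integral of $e$ over $A'\cap[t_{l-1},t_l]$ is at most $b(t_l)/4$. (That set is empty if $b(t_l)=0$.) Hence (6) yields
$$b(t_l)\le b(t_{l-1})+2Q+\tfrac12b(t_l),$$
and so $b(\tau)\le2^{N_0+2}Q$.

Letting $s\downarrow\|a\|_\infty$ also bounds $b(\tau)$ by a constant times $\|a\|_\infty$. Thus (7) holds on $[0,\tau]$, with $C_0$ depending only on $\mathcal K$ and $T$. Choose $\varepsilon_1$ with $(1+2C_0)\varepsilon_1<\varepsilon$. Then $\|y-x_*\|_\tau<\varepsilon$, so $\tau=T$, and the lemma is proved.

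*Step 2: removal of the endpoint constraint.* Let $\ell_*$ be the optimal cost, and put
$$\theta_i=\max\{\ell-\ell_*+i^{-2},\ \operatorname{dist}(\cdot,S)\}.$$
We write $\theta_i(x)$ for $\theta_i(x(0),x(T))$. By (H0), $\theta_i>0$ on $X$. Let $L$ be a Lipschitz constant for all these functionals on the ball $\|x-x_*\|\le\varepsilon$. Define
$$\pi(t,v)=\big(\operatorname{dist}(v,D(t))-R(t)/3\big)^+,\qquad \Pi(x)=\int_0^T\pi(t,\dot x)\,dt,$$
and set $M=6(\mu+1)(L+2)(C_0+1)$.

The nonnegative functional $\theta_i+M\Pi$ equals $i^{-2}$ at $x_*$. Ekeland's principle gives $x_i\in X$, with $\|x_i-x_*\|\le1/i$, which minimizes over $X$ the functional
$$J_i(x)=\theta_i(x)+M\Pi(x)+i^{-1}\|x-x_i\|.$$

**Lemma 2.** *For large $i$, one has $\dot x_i(t)\in W_{1/2}(t)$ a.e.*

Suppose that this fails on a set $E$ of positive measure. Define $z$ by $z(0)=x_i(0)$ and $\dot z=\dot x_i$ off $E$. On $E$, let $\dot z(t)$ be a measurable selection of $F(t,x_i(t))$ within $R(t)/8$ of $\dot x_*(t)$; this exists by (H1). Then $\|z-x_*\|\le1/i$, so $(z,x_i)$ is a pair for large $i$.

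On $E$ we have $\pi(t,\dot x_i)\ge R/6$, $\pi(t,\dot z)=0$ and $0<|\dot z-\dot x_i|\le(\mu+1)R$. With $\delta=(C_0+1)\|z-x_i\|>0$, it follows that
$$M\big(\Pi(x_i)-\Pi(z)\big)\ge(L+2)\delta.$$

Let $y$ be given by Lemma 1. Then $\|y-x_i\|\le\delta$, so (6) and (H2) give $|\dot y-\dot z|\le2\delta k$ for some $k\in\mathcal K$. The set $A_i=\{|\dot x_i-\dot x_*|>R/12\}$ contains $E$, and outside it (6) gives $\pi(t,\dot y)=0$. Therefore $\Pi(y)\le\Pi(z)+2\delta\int_{A_i}k$, and
$$0\le J_i(y)-J_i(x_i)\le\delta\Big(2M\int_{A_i}k-1\Big).$$
But $\int_{A_i}R\le12/i$, so $|A_i|\to0$. Uniform integrability makes the right side negative for large $i$, which proves the lemma.

*Step 3: decoupling.* Fix a large $i$, and put $K=(L+M+1)C_0$. By Lemma 1 and the minimality of $x_i$, every pair $(z,w)$ and every $s>0$ satisfy
$$I(z,w,s):=J_i(z)+KP(w-z,s)\ge J_i(x_i).$$
By Lemma 2, $(x_i,x_i)$ is a pair, and $I(x_i,x_i,s_0)=J_i(x_i)+Ks_0$ for any $s_0>0$.

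The triples $(z,w,s)$ with $s\ge s_0$ form a complete space for the distance $\|z-z'\|+\|w-w'\|_{L^1}+|s-s'|$, and $I$ is continuous on it. Ekeland's principle gives a triple $(z_i,w_i,s_i)$, within $iKs_0$ of $(x_i,x_i,s_0)$, which minimizes $I$ plus $1/i$ times the distance to itself. We choose $s_0$ so small that $iKs_0\le1/i$ and $\theta_i(z_i)>0$.

Put $r_i=|w_i-z_i|/s_i$. Taking the right derivative with respect to $s$ at the minimum, we find
$$\int_0^T\big(r_i\Psi'(r_i)-\Psi(r_i)\big)\,dt\le1+\frac1{iK}\le2.$$
By convexity the integrand is nonnegative, and $N\Psi'(r)\le\Psi(N)+r\Psi'(r)-\Psi(r)$ for every $N>0$. Consequently
$$\int_E\Psi'(r_i)\,dt\le\frac2N+\frac{\Psi(N)}N|E| \tag{8}$$
for every measurable $E$.

Now fix $s=s_i$ and apply (B) with
$$\Lambda=Ks_i\Psi\Big(\frac{|w-z|}{s_i}\Big)+M\pi(t,v)+\frac{|v-\dot x_i(t)|+|v-\dot z_i(t)|+|w-w_i(t)|}{i}.$$
The constraint $\|z-x_*\|\le\varepsilon_1$ is inactive for large $i$. We obtain an arc $p_i$ with $\dot p_i=D_z\Lambda$, so that $|\dot p_i|=K\Psi'(r_i)$, and with
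$$(p_i(0),-p_i(T))\in\partial_L\theta_i(z_i(0),z_i(T))+\tfrac2i\bar B. \tag{9}$$

Suppose that $|w_i(t)-x_*(t)|<\varepsilon_1$ and $|\dot z_i(t)-\dot x_*(t)|<R(t)/3$. Near $(w_i(t),\dot z_i(t))$, the sets $U(t)$ and $G(t)$ then coincide and $\pi$ vanishes. The gradient in $w$ of the first term of $\Lambda$ is $-\dot p_i(t)$. The maximum condition in (B) therefore implies
$$(\dot p_i(t),p_i(t))\in N^L_{G(t)}(w_i(t),\dot z_i(t))+\tfrac3i\bar B. \tag{10}$$
Keeping $w=w_i(t)$ in the same condition gives
$$\langle p_i(t),v-\dot z_i(t)\rangle\le\tfrac2i|v-\dot z_i(t)|\qquad\forall v\in F(t,w_i(t))\cap W_{1/3}(t). \tag{11}$$

*Step 4: the limit.* By (9) the values $p_i(0)$ are bounded, and by (8) the functions $|\dot p_i|$ are uniformly integrable. Along a subsequence, $p_i$ converges uniformly to an arc $p$, $\dot p_i\to\dot p$ weakly in $L^1$, and $(w_i,\dot z_i)\to(x_*,\dot x_*)$ a.e.

For almost every $t$, (10) holds for all large $i$. Each cluster point $\omega$ of $(\dot p_i(t))$ thus satisfies $(\omega,p(t))\in N^L_{G(t)}(x_*(t),\dot x_*(t))$, and (C) gives (4). By (H1), each $v\in F(t,x_*(t))\cap D(t)$ is a limit of points of $F(t,w_i(t))$. Hence (11) gives (5).

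By the rule for a maximum, the element of $\partial_L\theta_i$ in (9) has the form $\lambda_i\xi_i+(1-\lambda_i)\nu_i$, with $\lambda_i\in[0,1]$ and $\xi_i\in\partial_L\ell$. If $\lambda_i<1$, the endpoints of $z_i$ lie at distance $\theta_i(z_i)>0$ from $S$, so $\nu_i$ is a unit proximal normal to $S$ at a nearest point. In the limit we get (3) with some $\lambda_0\in[0,1]$. If $\lambda_0=0$, then $|(p(0),p(T))|=1$. Otherwise we divide by $\lambda_0$.

For the last assertion, normalize the multipliers associated with $D_j$ by $\lambda_{0j}+\|p_j\|_\infty=1$. By (4), $|\dot p_j|\le k_*$. A subsequence converges uniformly, with derivatives converging weakly, and the normalization and (3) persist. The right side of (4) is compact, convex and upper semicontinuous in $p$, because of the bound $k_*$, so (C) gives (4) again. Finally, (5) passes to the limit for the stated $v$. ∎

### Slopes that blow up on hypersurfaces

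We now give a criterion in terms of normals. Let $\varphi_1,\dots,\varphi_N$ be $C^1$ functions of $(t,x)$, with $D_x\varphi_j(t,x_*(t))\ne0$ whenever $\varphi_j(t,x_*(t))=0$. A point $(t,x)$ is *singular* if some $\varphi_j$ vanishes there. Let $Z$ be the compact set of times at which $(t,x_*(t))$ is singular, and write $T_*^\varepsilon=\{(t,x):|x-x_*(t)|<\varepsilon\}$.

We say that the *contact with $\varphi_j=0$ has order at most $m_j$*, where $m_j\ge1$, if there are $C,\varepsilon>0$ such that
$$\big|\{t\in I:|\varphi_j(t,y(t))|\le r\}\big|\le Cr^{1/m_j}\qquad\forall r>0 \tag{12}$$
for every subinterval $I$ and every trajectory $y$ on $I$ with $|y-x_*|\le\varepsilon$ and $|\dot y-\dot x_*|\le\varepsilon$ a.e.

When $\dot x_*$ is bounded near $Z$, there are two simple ways to verify this.

- Call $x_*$ *transversal* if, on each side of each zero of $\varphi_j(t,x_*(t))$, the derivative of this function locally keeps one sign and stays away from $0$. The same is then true of the derivative along $y$, and (12) holds with $m_j=1$. Reflections are allowed as well as crossings.
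- Suppose that the first $m-1$ derivatives of $\varphi_j$ along trajectories are $C^1$ functions of $(t,x)$, and that its $m$-th derivative along $x_*$ has the property just described. Then (12) holds with $m_j=m$, by the classical estimate $|\{|\psi|\le r\}|\le C_m(r/\eta)^{1/m}$ for functions with $\psi^{(m)}\ge\eta$ on an interval.

Let $\kappa_j:(0,\infty)\to[0,\infty)$ be continuous and nonincreasing, and put $\kappa(t,x)=\sum_j\kappa_j(|\varphi_j(t,x)|)$. The *contact condition* is that, for each $j$, (12) holds and
$$\int_0^1\kappa_j(s^{m_j})\,ds<\infty. \tag{13}$$

**Theorem 2.2**

*Let $x_*$ be a local $W^{1,1}$ minimum, and let the contact condition hold. Suppose that for almost every $t$ and all $(t,x)\in T_*^\varepsilon$:*

1. *if $(t,x)$ is singular, then $F(t,\cdot)$ is lower semicontinuous at $x$;*
2. *otherwise, for all $v\in F(t,x)$ and $(\alpha,\beta)\in N^P_{G(t)}(x,v)$,*
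$$|\alpha|\le\big(c|v|+d(t)+\kappa(t,x)\big)|\beta|.$$

*Here $d\ge0$ is summable, and $d$ and $\dot x_*$ are essentially bounded near $Z$. Then the conclusions of Theorem 2.1 hold, with (5) valid for all $v\in F(t,x_*(t))$.*

**Proof.**

**Lemma 3.** *There are $\varepsilon',C,L'>0$ such that, for almost every $t$, if $x,x'\in\bar B(x_*(t),\varepsilon')$, $|x-x'|\le\delta\le2\varepsilon'$ and $v\in F(t,x)$, then*
$$\operatorname{dist}(v,F(t,x'))\le C\delta\big(1+|v|+d(t)\big)+C\sum_j\int_{-L'\delta}^{L'\delta}\kappa_j\big(|\varphi_j(t,x')+s|\big)\,ds. \tag{14}$$

Note first that $\kappa_j$ is summable near $0$, by (13) and monotonicity. Choose $\eta_0>0$ so that $|D_x\varphi_j(t,x_*(t))|\ge\eta_0$ whenever $|\varphi_j(t,x_*(t))|\le\eta_0$. Call such an index $j$ *active* at $t$. In a thin tube, the other indices contribute a bounded amount to $\kappa$.

Since $N$ sufficiently thin equatorial bands cannot cover the sphere, there is $\eta>0$, independent of $t$, and for each $t$ a unit vector $e$, such that $|\langle D_x\varphi_j(t,x_*(t)),e\rangle|\ge2\eta$ for all active $j$.

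Join $x$ to $x'$ by the broken line $\zeta$ through $x'+H\delta e$, parametrized by length. Take the constant $H$ large, and then $\varepsilon'$ small. Both segments lie in the tube and are nearly parallel to $e$, so each active $\varphi_j$ is monotone on each segment, with slope at least $\eta$ in modulus. The length is at most $(2H+1)\delta$, and $\varphi_j$ stays within $L'\delta$ of $\varphi_j(t,x')$ for a constant $L'$. By a change of variable, $\int_\zeta\kappa$ is bounded by an expression of the form on the right of (14). Only finitely many points of $\zeta$ are singular.

At a nonsingular point, the slope bound extends to limiting normals. By the Mordukhovich criterion [16, Theorem 9.40], $F(t,\cdot)$ is then pseudo-Lipschitz near $(x,v)$ with any constant larger than that bound. In particular, $F(t,\cdot)$ is lower semicontinuous throughout the tube.

Since $G(t)$ is also closed, $\chi(\sigma)=\operatorname{dist}(v,F(t,\zeta(\sigma)))$ is continuous with values in $[0,\infty]$, and $\chi(0)=0$. Wherever $\chi$ is finite and $\zeta(\sigma)$ is nonsingular, the pseudo-Lipschitz property at a nearest point bounds the upper right derivative:
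$$D^+\chi(\sigma)\le c\big(|v|+\chi(\sigma)\big)+d(t)+\kappa(t,\zeta(\sigma)).$$
Gronwall's lemma shows that $\chi$ stays finite and gives (14). This proves the lemma.

Put $k_0=1+|\dot x_*|+d$. Let $Z_l$ be the $1/l$-neighborhood of $Z$ in $[0,T]$. It is a finite union of intervals, on which $k_0$ is bounded for large $l$. With $\varepsilon$ as in (12), define
$$D_l(t)=\{\dot x_*(t)\},\quad R_l(t)=\varepsilon\qquad\text{on }Z_l,$$
$$D_l(t)=\bar B(\dot x_*(t),lk_0(t)),\quad R_l(t)=k_0(t)\qquad\text{off }Z_l.$$
We verify the hypotheses of Theorem 2.1 for fixed $l$, in a sufficiently thin tube. Hypothesis (H0) is clear. The integrals in (14) are at most $2\int_0^{L'\delta}\kappa_j$, which tends to $0$ with $\delta$, so (H1) holds.

Let $y$ be neighboring, and put $\psi(t)=\varphi_j(t,y(t))$. Off $Z_l$, $|\psi|$ is bounded away from zero, and (12) applies on each component of $Z_l$. Hence $|\{|\psi|\le r\}|\le C_lr^{1/m}$ for all $r$, where $m=m_j$ and $C_l$ does not depend on $y$. By (14), hypothesis (H2) follows if the functions
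$$q_{y,\delta}(t)=\frac1\delta\int_{-L'\delta}^{L'\delta}\kappa_j(|\psi(t)+s|)\,ds\qquad(0<\delta\le2\varepsilon'),$$
extended by zero beyond $\tau$, are uniformly integrable. We treat two parts separately.

Where $|\psi|\ge2L'\delta$, we have $q_{y,\delta}\le2L'\kappa_j(|\psi|/2)$. By rearrangement,
$$\int_E\kappa_j(|\psi|/2)\,dt\le\int_0^{|E|}\kappa_j\big(\tfrac12(\sigma/C_l)^m\big)\,d\sigma, \tag{15}$$
and by (13) this tends to $0$ with $|E|$, uniformly in $y$.

Where $|\psi|<2L'\delta$, we have $q_{y,\delta}\le2\delta^{-1}\int_0^{L'\delta}\kappa_j$. This is bounded when $\delta$ is bounded away from zero. Its integral over that set is at most a constant times
$$(L'\delta)^{1/m-1}\int_0^{L'\delta}\kappa_j(s)\,ds\le\int_0^{L'\delta}s^{1/m-1}\kappa_j(s)\,ds,$$
which tends to $0$ with $\delta$, again by (13). So this part is uniformly integrable too, and (H2) holds.

Taking $y=x_*$ in (12) and (15) shows that $Z$ is null and that $k_*=c|\dot x_*|+d+\kappa(t,x_*)$ is summable. For $t\notin Z$, the sets $D_l(t)$ eventually contain any given $v$. The last assertion of Theorem 2.1 completes the proof. ∎

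For semialgebraic data, the rate required in Theorem 2.2 is automatic outside a set of codimension two.

**Corollary 2.3**

*Let $F$ be semialgebraic in $(t,x)$, with bounded range, and let each $F(t,\cdot)$ be lower semicontinuous with closed graph. There are closed semialgebraic sets $\Sigma'\subset\Sigma\subset\mathbb R^{1+n}$, depending only on $F$, with $\dim\Sigma'\le n-1$ and $\Sigma\setminus\Sigma'$ an analytic hypersurface, such that the following holds. If the graph of a local $W^{1,1}$ minimum $x_*$ avoids $\Sigma'$ and is transversal to $\Sigma$, then $x_*$ satisfies the conclusions of Theorem 2.2.*

**Proof.**

For $z=(t,x)$, let $\sigma(z)\in[0,\infty]$ be the supremum of $|\alpha|$ over all $v\in F(z)$ and $(\alpha,\beta)\in N^P_{G(t)}(x,v)$ with $|\beta|\le1$. This function is semialgebraic. For $0\le r<\sigma(z)$, choose semialgebraically a point $v(z,r)\in F(z)$ carrying such a normal with $|\alpha|>r$. Any differentiable local selection $\bar v$ of $F$ through that point satisfies $\alpha=-(D_x\bar v)^{\mathsf T}\beta$, so $|D_x\bar v|>r$.

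If $\sigma=\infty$ on a box, then $|D_xv(\cdot,r)|>r$ a.e. in that box, for every $r$. But on lines parallel to the axes, the components of $v(\cdot,r)$ are bounded and have a bounded number of intervals of monotonicity, uniformly in $r$. So $\int|D_xv(\cdot,r)|$ is bounded, a contradiction.

Put $\bar v(z)=v(z,\sigma(z)/2)$ where $0<\sigma<\infty$, and $\bar v=0$ elsewhere. Outside a closed semialgebraic set $\Sigma$ of dimension at most $n$, the function $\bar v$ is analytic and $\sigma\le2|D_x\bar v|$.

We use Puiseux's theorem with parameters [15] for the bounded function $\bar v$. Near each point of $\Sigma$ outside a closed set $\Sigma'$ of dimension at most $n-1$, the set $\Sigma$ is a regular level set $\varphi=0$. On each side of it, $\bar v$ is an analytic function of the coordinates along $\Sigma$ and of $|\varphi|^{1/q}$, for some positive integer $q$. Thus $\sigma\le C|\varphi|^{1/q-1}$ there. After enlarging $\Sigma'$, we may assume that locally either $D_x\varphi\ne0$ or $\varphi=t-t_0$.

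By transversality, the graph of $x_*$ meets $\Sigma$ at finitely many points. Those with $\varphi=t-t_0$ contribute a summable term $d(t)$, bounded near the other meeting times. At each of the others, extend $\varphi$ to a thin tube by a cutoff in $t$, without creating new zeros along $x_*$. Theorem 2.2 applies with $m_j=1$ and $\kappa_j(s)=Cs^{1/q-1}$. ∎

## 3 A problem with mixed constraints

We keep $\ell$ and $S$ as above, and consider the system
$$\dot x=f(t,x,u,v),\qquad (u(t),v(t))\in\mathcal C(t,x(t))\quad\text{a.e.},$$
where
$$\mathcal C(t,x)=\{(u,v):g(t,x,u,v)\le0,\ h(t,x,u,v)=0,\ v\in V(t)\}.$$
The multifunction $V$ is measurable, with closed values. The functions $f,g,h$ and their derivatives in $(x,u)$ are measurable in $t$ and continuous in $(x,u,v)$.

Let $(x_*,u_*,v_*)$ be admissible. Denote by $\mathcal C$ the set of points $(t,x,u,v)$ with $(t,x)\in T_*^\varepsilon$ and $(u,v)\in\mathcal C(t,x)$. We assume that $f$, $D_xf$, $D_uf$, $D_xg$ and $D_xh$ are bounded on $\mathcal C$.

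Let $\varphi_j$, $\kappa_j$ and $\kappa$ be as in Section 2. The constraint qualification is replaced by three conditions.

**(Q1)** There is a constant $M$ such that, at each point of $\mathcal C$ with $(t,x)$ nonsingular,
$$|(\gamma,\lambda)|\le\big(M+\kappa(t,x)\big)\,\big|D_u\{\langle\gamma,g\rangle+\langle\lambda,h\rangle\}\big|$$
for all $\lambda$ and all $\gamma\ge0$ with $\langle\gamma,g\rangle=0$.

**(Q2)** At each singular point $(t,x)$ of the tube, $\mathcal C(t,\cdot)$ is lower semicontinuous.

**(Q3)** The contact condition (12)–(13) holds for the state trajectories of the system.

No rank condition is imposed at singular points. If $x_*$ is transversal, (Q3) holds as soon as each $\kappa_j$ is summable near $0$.

**Theorem 3.1**

*Let $(x_*,u_*,v_*)$ be optimal among the admissible triples with $\|x-x_*\|\le\varepsilon$, and assume (Q1)–(Q3). Then there exist an arc $p$, summable functions $\gamma\ge0$ and $\lambda$, and $\lambda_0\in\{0,1\}$, with $\lambda_0+\|p\|_\infty\ne0$, which satisfy the transversality condition (3). Almost everywhere along the optimal triple they also satisfy complementary slackness,*
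$$\langle\gamma,g\rangle=0,$$
*the adjoint and stationarity equations,*
$$-\dot p=D_x\{\langle p,f\rangle-\langle\gamma,g\rangle-\langle\lambda,h\rangle\},\qquad 0=D_u\{\langle p,f\rangle-\langle\gamma,g\rangle-\langle\lambda,h\rangle\}, \tag{16}$$
*and the maximum condition,*
$$\langle p(t),f(t,x_*(t),u,v)\rangle\le\langle p(t),\dot x_*(t)\rangle\qquad\forall(u,v)\in\mathcal C(t,x_*(t)).$$
*Moreover $|(\gamma(t),\lambda(t))|\le C(1+\kappa(t,x_*(t)))|p(t)|$ a.e., for a constant $C$.*

**Proof.**

We adjoin a state $\xi$ with free endpoints. For $|x-x_*(t)|\le\varepsilon$ put
$$F(t,x,\xi)=\big\{\big(f(t,x,u,v),\,u-u_*(t),\,v-v_*(t)\big):(u,v)\in\mathcal C(t,x)\big\},$$
and let $F$ be empty elsewhere. The controls can be read off from the velocity. Thus $F$ has measurable graph, $G(t)$ is closed, and $(x_*,0)$ is a local $W^{1,1}$ minimum with bounded velocity. By (Q2), $F$ is lower semicontinuous at singular points.

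Let $(\alpha,\alpha',\beta,\beta_u,\beta_v)$ be a proximal normal to $G(t)$ at a point corresponding to $(t,x,u,v)\in\mathcal C$, with $(t,x)$ nonsingular. Then $\alpha'=0$. With $v$ held fixed, $(x,u)$ maximizes
$$\langle\alpha,x'\rangle+\langle\beta,f(t,x',u',v)\rangle+\langle\beta_u,u'\rangle-Q(x',u')$$
locally, subject to $g\le0$ and $h=0$. Here $Q$ is $C^1$, with zero derivative at $(x,u)$.

By (Q1) the multiplier rule holds in normal form. There are $\gamma\ge0$ and $\lambda$, with $\langle\gamma,g\rangle=0$, such that
$$(\alpha,\beta_u)=-D_{x,u}\{\langle\beta,f\rangle-\langle\gamma,g\rangle-\langle\lambda,h\rangle\}. \tag{17}$$
The $u$ component of (17) and (Q1) give
$$|(\gamma,\lambda)|\le C\big(1+\kappa(t,x)\big)|(\beta,\beta_u)|. \tag{18}$$
The $x$ component then gives a bound of the same form for $|\alpha|$. So Theorem 2.2 applies.

The adjoint component associated with $\xi$ is constant by (4), and zero by (3). The remaining component $p$ therefore satisfies nontriviality, transversality and the maximum condition.

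Fix $t\notin Z$. By (18), the multipliers of a convergent sequence of proximal normals at points tending to the optimal one are bounded. Hence (17), (18) and the conditions on $\gamma$ extend to limiting normals at the optimal point. For $\beta=p(t)$ and $\beta_u=0$, these relations are preserved under convex combinations. The Euler inclusion thus provides, for almost every $t$, multipliers satisfying (16), complementary slackness and the stated bound.

These conditions define a measurable closed-valued multifunction of $t$, so the multipliers can be selected measurably. They are summable because $\kappa(t,x_*(t))$ is, by (15). ∎

For the system (2), take $\varphi=x_1-x_2$ and $\kappa_1(s)=1/(2\sqrt s)$. Conditions (Q1) and (Q2) are immediate. Near $\varphi=0$ we have $\dot\varphi=v-2u\ge1/2$, so every trajectory is transversal and (Q3) holds. The multiplier is $\lambda=(p_2-p_1)/(2|u_*|)$. It is summable, but unbounded at a reversal where $p_1\ne p_2$.

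### Remarks

**The earlier theorems.** With no functions $\varphi_j$, (Q1) is the uniform constraint qualification used in [8, Lemma 1]. Theorem 3.1 then gives [8, Theorem 3.1], with bounded multipliers. (We have included stationarity in $u$, and written the adjoint equation with the sign that goes with $\gamma\ge0$.) Likewise, Theorem 2.2 reduces to [8, Theorem 2.1] with infinite radius.

A minimum of radius $\varrho(t)\ge\eta k_0(t)$, where $\eta>0$, is also covered under (1). Put $\varrho_j=\min(\varrho,jk_0)$, and apply Theorem 2.1 and Lemma 3 with $D_j=\bar B(\dot x_*,(1-1/j)\varrho_j)$ and $R_j=\varrho_j/j$. This gives (5) on the open ball of radius $\varrho(t)$.

**The integral condition is sharp.** Let $\kappa_1\ge1$ be continuous, nonincreasing and summable near $0$, but suppose that $\int_0^1\kappa_1(s^m)\,ds=\infty$. Put $\Theta(r)=\int_0^r\kappa_1(|s|)\,ds$; its inverse is $C^1$. On $[0,1]$, minimize $x_2(1)$ subject to
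$$\dot x_1=0,\qquad \dot x_2=u,\qquad \Theta^{-1}(u)-x_1-t^m=0,\qquad x(0)=0.$$
There is only one admissible process. With $\varphi=x_1+t^m$, all the hypotheses of Theorem 3.1 hold except (13). Conditions (3) and (16) give $p_2=-\lambda_0$, $p_1(1)=0$ and $\dot p_1=\lambda_0\kappa_1(t^m)$. Absolute continuity forces $\lambda_0=0$, and then $p=0$. For a law $|u|^{q-1}u=\varphi$ with $q>1$ and contact of order $m$, the exact threshold is therefore $m(q-1)<q$.

**Continuity is needed.** On $[0,1]$, minimize $x(0)$ subject to $\dot x=-1$ and $u^2-x=0$, with free endpoints. The optimal state is $x_*=1-t$. Conditions (Q1) and (Q3) hold with $\varphi=x$ and $\kappa_1(s)=1/(2\sqrt s)$, but (Q2) fails. By (16), $\lambda=0$ and $p$ is constant, while (3) gives $p(0)=\lambda_0$ and $p(1)=0$. Only the trivial multiplier exists. Here the mixed constraint conceals the state constraint $x\ge0$, and such problems lie outside our results.

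**Boundedness in $L^1$ is not enough.** Let $\Theta$ be the Cantor function, extended by constants, and put $A(r)=\int_0^1\Theta(t+r)\,dt$. Then $A$ is $C^1$ and $A'(0)=1$. Take
$$F(t,x)=\{(0,\Theta(t+x_1))\},\qquad x_2(0)=0,\qquad \ell=x_2(1)-A(x_1(0)).$$
Every feasible arc has cost zero; let $x_*$ be the one with $x_1=0$. With $D=\{\dot x_*\}$ and $R=1$, (H1) holds for small $\varepsilon$. The inequality in (H2) holds with
$$k(t)=\delta^{-1}\big(\Theta(t+y_1+\delta)-\Theta(t+y_1-\delta)\big),\qquad \int_0^1k\le2.$$
Yet (4) makes $p$ constant, and (3) gives $p_1(0)=p_2(1)=-\lambda_0$ and $p_1(1)=0$. Again only the trivial multiplier exists.

**The proof.** The use of Ekeland's principle and the decoupling of the state from the argument of $F$ follow Clarke [7]. Lemma 1 is an estimate of Filippov's type, with an existence theorem in place of successive approximations; this is why (H2) is needed only along true trajectories. The quantity in (H2) is akin to the averaged modulus of continuity of Sendov and Popov [17], and transversality as a substitute for Lipschitz continuity is familiar from uniqueness theory [5]. The penalty $P$ is modeled on Amemiya's formula for an Orlicz norm. Treating its scale $s$ as a variable yields (8), which replaces the usual Gronwall bound on the adjoint.
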